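\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsthm,amsmath,mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\Cvx}{\mathscr C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}

\title{Sharp Constants for Certifying Convex SGD\\ at Nondegenerate Minima under Gaussian Noise}
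\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stopping certificate for stochastic gradient descent (SGD) must hold for every objective that the user considers possible, so it can stay large long after the error has become small. We determine how small it can be when only convexity and the noise level are known. Fix the dimension $d$, stepsizes $\eta_0t^{-\gamma}$ with $\gamma\in[1/2,1)$, isotropic Gaussian noise, and an objective that is $C^3$ with positive definite Hessian near an interior minimizer. Put $\beta=(2+\gamma d)/(d+2)$. We prove that the best anytime-valid bound on the suboptimality of the averaged iterate obeys a law of the iterated logarithm, with envelope $At^{-\beta}(\log\log t)^{2/(d+2)}$. The least expected time in which any rule certifies accuracy $\eps$ with confidence $1-\alpha$ is asymptotic to $(A/\eps)^{1/\beta}(\log\frac1\alpha)^{2/(2+\gamma d)}$, as $\eps\to0$ and then $\alpha\to0$. The constant $A$ is the same in both statements, and comes from minimizing a Dirichlet energy over convex functions. One construction attains both limits without knowing the objective; we do not claim that it is computationally efficient. For $\gamma=1/2$, the $\eps^{-2}\log^2(1/\eps)$ stopping-time bound of Aolaritei and Jordan thus improves on these instances to order $\eps^{-(2d+4)/(d+4)}$, and no further. In dimension of order $\log(1/\eps)$, order $\eps^{-2}$ is necessary even for an isotropic quadratic.
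\end{abstract}

\section{Introduction}

A run of SGD can be accurate before it contains the evidence needed to prove that it is accurate. A user who wants a guarantee has to wait for the evidence. The length of the wait depends on what is known about the objective and on where the iterates have sampled its gradient.

Aolaritei and Jordan~\cite{AJ} showed that convexity, a bounded domain and a known noise level suffice for a guarantee that can be monitored at every step. With stepsizes of order $t^{-1/2}$, their certificate decays like $t^{-1/2}\log t$. Near a smooth nondegenerate minimum, the averaged iterate has error close to $1/t$. Worst-case lower bounds do not explain this difference, because a certificate is free to adapt to a favorable run. We therefore ask:

\begin{center}
\emph{How small can a valid certificate be on a given, well-behaved problem?}
\end{center}

For Gaussian noise in fixed dimension we give an asymptotic answer that includes the leading constant. The iterates spread over a region of radius about $\sqrt{\eta_t}$. A modification of the objective in a much smaller ball can move the minimizer, and only the visits to that ball can reveal it. The best certificate is determined by the number of these visits and by the least detectable modification that preserves convexity.

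\subsection{Problem formulation}

Let $\X\subset\R^d$ be compact and convex, and fix $x_1\in\X$. We observe the run
\[
x_{t+1}=\Pi_\X(x_t-\eta_tg_t),\qquad \eta_t=\eta_0t^{-\gamma},\qquad \eta_0>0,\quad \gamma\in[1/2,1),
\]
with filtration $\F_t=\sigma(g_1,\dots,g_t)$. Let $\Cvx$ be the set of functions in $C^1(\R^d)$ that are convex on $\X$, and write $\gap_\phi(z)=\phi(z)-\min_\X\phi$. The point to be certified is the average $z_t=t^{-1}\sum_{s\le t}x_s$. When $\gamma=1/2$, $z_t$ may also be the stepsize-weighted average used in~\cite{AJ}.

The validity of our certificate rests on the following assumption alone.

\begin{assumption}[What the user knows]\label{as:valid}
The objective $f$ belongs to $\Cvx$. For a known $\sigma>0$, the noise $\xi_t=g_t-\nabla f(x_t)$ satisfies $\E[e^{\ip u{\xi_t}}\mid\F_{t-1}]\le e^{\sigma^2\|u\|^2/2}$ for all $u\in\R^d$.
\end{assumption}

We evaluate certificates on instances with more structure, which our certificate is not told.

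\begin{assumption}[Regular instance]\label{as:reg}\leavevmode
\begin{itemize}
\item[(i)] $f$ has a minimizer $x^\star$ in the interior of $\X$, is $C^3$ near $x^\star$, and $H:=\nabla^2f(x^\star)\succ0$.
\item[(ii)] $\xi_t=\xi(x_t,\zeta_t)$ with $\zeta_t$ i.i.d.\ and $\E\,\xi(x,\zeta_1)=0$ for $x\in\X$. The vector $\xi(x^\star,\zeta_1)$ is sub-Gaussian with covariance $\Sigma\succ0$. For each $q<\infty$, $\|\xi(x,\zeta_1)-\xi(x^\star,\zeta_1)\|_{L^q}\le C_q\|x-x^\star\|$ on $\X$.
\end{itemize}
\end{assumption}

Part (ii) covers sampling from a finite sum of smooth losses, provided $\Sigma\succ0$. Our lower bounds concern the \emph{Gaussian oracle}, for which the $\xi_t$ are i.i.d.\ $N(0,\sigma^2I)$. We write $\PP_\phi$ for the law of the run with this oracle and objective $\phi$.

\subsection{Contributions}

The lower bounds apply to all procedures of the following kind. They may use an independent random seed, and they may be tailored to the instance on which they are evaluated.

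\begin{definition}[Valid procedures]\label{def:valid}
An adapted sequence $(V_t)$ is an \emph{$\alpha$-valid certificate} if
\[
\PP_\phi\big(\forall t:\ \gap_\phi(z_t)\le V_t\big)\ge1-\alpha\qquad\text{for all }\phi\in\Cvx .
\]
A stopping time $\tau$ with an arbitrary $\F_\tau$-measurable output $\hat x\in\X$ is an \emph{$(\eps,\alpha)$-valid rule} if
\[
\PP_\phi\big(\tau<\infty,\ \gap_\phi(\hat x)>\eps\big)\le\alpha\qquad\text{for all }\phi\in\Cvx .
\]
\end{definition}

\noindent\textbf{Main contributions.} Items (i) and (ii) hold at every regular instance with the Gaussian oracle, in fixed dimension. Their upper bounds hold for all noise allowed by Assumptions~\ref{as:valid} and~\ref{as:reg}.
\begin{itemize}
\item[(i)] \textbf{An exact law of the iterated logarithm.} We construct a certificate whose ratio to $At^{-\beta}(\log\log t)^{2/(d+2)}$ has limit superior at most one, almost surely. For every $\alpha$-valid certificate, this limit superior is at least one with probability at least $1-\alpha$ (Theorem~\ref{thm:lil}).
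\item[(ii)] \textbf{Exact stopping-time complexity.} For $\alpha<1/2$, the optimal expected stopping time has order $\eps^{-1/\beta}$, with no logarithmic factor. The leading constants of our upper and lower bounds agree as $\alpha\to0$ (Theorem~\ref{thm:stop}).
\item[(iii)] \textbf{Two limits on further improvement.} Known bounds on the curvature do not change the exponent, as long as they leave some slack (Corollary~\ref{cor:curv}). For $\gamma=1/2$, the exponent $2$ in~\cite{AJ} is the best one that holds uniformly in the dimension, even at an isotropic quadratic (Proposition~\ref{prop:high}).
\end{itemize}

\subsection{Related work}

\noindent\textbf{Sequential inference.}
We obtain validity by inverting exponential supermartingale tests, with the error probability divided among scales as in~\cite{HRMS}. Exact stopping constants as $\alpha\to0$, and the change-of-measure arguments behind them, are familiar from best-arm identification~\cite{GK}, including problems with several correct answers~\cite{DK}. Iterated-logarithm lower bounds for sequential tests go back to Farrell~\cite{Farrell}.

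\medskip
\noindent\textbf{Inference under shape constraints.}
Obtaining sharp constants from a rescaled extremal problem is a classical method in nonparametric statistics~\cite{DL}. Our use of rescaled test functions follows multiscale testing and shape-restricted confidence bands~\cite{DS,Dumbgen}. The device of averaging many likelihood ratios in a lower bound also comes from that literature~\cite{DS}. Cai, Chen and Zhu~\cite{CCZ} study locally optimal inference for the minimum of a convex regression function under a prescribed design. Here the design is generated by the algorithm. Dirichlet energies under a convexity constraint appear in the screening problem of Rochet and Chon\'e~\cite{RC}.

\medskip
\noindent\textbf{Stochastic approximation.}
We use the linearization of Polyak and Juditsky~\cite{PJ}. Local limit theorems and strong approximations for Robbins--Monro iterates are developed in~\cite{KMH}. We need a law for the number of visits to very small cubes, which we derive from the multivariate Koml\'os--Major--Tusn\'ady theorem~\cite{Zaitsev}.

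\medskip
\noindent\textbf{Closest related work.}
Our starting point is~\cite{AJ}; fixed-horizon certificates of order $t^{-1/2}$ appear in~\cite{LNS}. Aolaritei, L\'evy, Bach and Jordan~\cite{ALBJ} obtain certificates of order $t^{-1}\log\log t$ from a known strong convexity constant and stepsizes of order $1/t$. Bonnerjee and Ramdas~\cite{BR} sharpen these boundaries and also treat averaged iterates, starting from recursions implied by structural assumptions that the user supplies. Li, Chen and Wang~\cite{LCW} characterize time-uniform convergence rates over the smooth convex class. The method of~\cite{SPECTRA} certifies stationarity by drawing fresh gradients at the candidate point, which our model does not allow. Our subject is the optimum, at one instance, over all procedures that read the run. To our knowledge, the constant $A$ and the matching lower bounds do not appear in this literature.

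\subsection{Organization and notation}

\noindent\textbf{Organization.}
Section~\ref{sec:cs} treats certificates and Section~\ref{sec:stop} treats stopping rules. Section~\ref{sec:proofs} proves the two theorems. The remaining proofs and the standard tools are in the appendices.

\medskip
\noindent\textbf{Notation.}
Constants $c,C$ may depend on the instance, the stepsizes and any parameter declared fixed, but not on $t$ or $\eps$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(t^{-q})$ for every $q$. Cubes are half-open and axis-parallel, and $|Q|$ is the volume of $Q$. We put $L_\alpha=\log(1/\alpha)$ and
\[
\beta=\frac{2+\gamma d}{d+2},\qquad \beta'=\frac{\beta+\gamma}2,\qquad b=\frac2{2+\gamma d}.
\]
Note that $1/2\le\gamma<\beta'<\beta<1$ and $b<1$.

\section{Optimal Anytime-Valid Confidence Sequences}\label{sec:cs}

We first define the constant, then construct the certificate, and then state its optimality.

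\subsection{The limiting constant}

For a convex function $\varphi:\R^d\to\R$, let
\begin{equation}\label{eq:kappa}
\mathcal E(\varphi)=\int_{\R^d}\|\nabla\varphi(u)-Hu\|^2\,du,\qquad
\kappa=\inf\big\{\mathcal E(\varphi):\ \varphi\text{ convex},\ \varphi(0)-\inf\varphi\ge1\big\}.
\end{equation}
Thus $\kappa$ is the least energy needed to deform $\varphi_H(u)=\frac12\ip u{Hu}$ until the origin has suboptimality one. The dilation $\varphi\mapsto\theta^2\varphi(\cdot/\theta)$ multiplies this suboptimality by $\theta^2$ and the energy by $\theta^{d+2}$.

Call $\psi\in C^\infty(\R^d)$ a \emph{perturbation} if $\nabla\psi$ has compact support, $H+\nabla^2\psi\succ0$ everywhere, and $\varphi=\varphi_H+\psi$ satisfies $\varphi(0)-\min\varphi>1$.

\begin{proposition}[The variational constant]\label{prop:kappa}
We have $0<\kappa<\infty$, and $\kappa$ is the infimum of $\int\|\nabla\psi\|^2$ over perturbations. If $d=1$, then $\kappa=\frac83\sqrt H$.
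\end{proposition}

Let $\Gamma\succ0$ solve $H\Gamma+\Gamma H=\Sigma$. For the Gaussian oracle, $\Gamma=\sigma^2H^{-1}/2$. Define
\begin{equation}\label{eq:A}
\Lambda_t=\frac{t^{1+\gamma d/2}}{(1+\gamma d/2)\sqrt{\det(2\pi\eta_0\Gamma)}},\qquad
A=\left(\frac{(2+\gamma d)\,\sigma^2\sqrt{\det(2\pi\eta_0\Gamma)}}{\kappa}\right)^{2/(d+2)}.
\end{equation}
We will show that $\Lambda_t$ is asymptotically the number of iterates per unit volume near $x^\star$. The information that the run holds against an error of size $\eps$ is then
\begin{equation}\label{eq:I}
I_t(\eps)=\frac{\kappa\Lambda_t\,\eps^{(d+2)/2}}{2\sigma^2}=\Big(\frac{\eps t^\beta}{A}\Big)^{(d+2)/2}.
\end{equation}

\subsection{A local suboptimality certificate}

The certificate tests each $\phi\in\Cvx$ against the gradients observed near an early estimate of the minimizer. It reports the largest suboptimality among the functions that survive.

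Let $\V=\{v_1,v_2,\dots\}$ enumerate the vector fields $u\mapsto(R^2-\|u\|^2)_+P(u)$, where $R\ge1$ is an integer and $P:\R^d\to\R^d$ is a polynomial map with rational coefficients. Put $\lambda=\beta^{-1/3}>1$. For $j\ge1$, define a scale, a block index, a pilot time and a pilot point by
\[
h_j=2^{-j},\qquad \ell(j)=\lfloor\log_\lambda j\rfloor,\qquad n_j=\big\lceil4^{\lambda^{\ell(j)+2}}\big\rceil,\qquad p_j=z_{n_j}.
\]
Scales in the same block share their pilot, and
\begin{equation}\label{eq:pilot}
h_j^{-2\lambda}\le n_j\le1+h_j^{-2\lambda^2},\qquad \beta\lambda^2<1.
\end{equation}
For $v\in\V$ write $v^j(x)=h_jv((x-p_j)/h_j)$. The evidence against $\phi$ at scale $h_j$ is
\[
X_t^j(v,\phi)=\frac1{\sigma^2}\sum_{n_j<s\le t}\Big(\ip{v^j(x_s)}{g_s-\nabla\phi(x_s)}-\tfrac12\|v^j(x_s)\|^2\Big).
\]

Let $\omega(r)=\frac13(1+|r|)^{-2}$, so that $\sum_{r\in\mathbb Z}\omega(r)<1$. Given an integer $j_0\ge0$ chosen by the user, set
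\begin{equation}\label{eq:weights}
w_j(\phi)=\tfrac12\,\omega(j-j_0)+\tfrac12\,\omega(\ell(j))\;\omega\big(j-\lfloor-\log_4\gap_\phi(p_j)\rfloor\big),
\end{equation}
omitting the second term if $\gap_\phi(p_j)=0$. We say that $\phi$ is \emph{rejected at time $t$} if
\begin{equation}\label{eq:reject}
X_t^j(v_i,\phi)\ge L_\alpha+\log\frac1{\omega(i)\,w_j(\phi)}\qquad\text{for some $i,j\ge1$ with }n_j<t.
\end{equation}
The certificate is\footnote{We take $\sup\varnothing=0$. The class $\Cvx$ is closed in the Polish space $C^1(\R^d)$, and rejection is a Borel condition. Hence $\{U_t>c\}$ is analytic and $U_t$ is universally measurable. We use the universally completed filtration.}
\begin{equation}\label{eq:U}
U_t=\sup\big\{\gap_\phi(z_t):\ \phi\in\Cvx\text{ is not rejected at time }t\big\}\in[0,\infty].
\end{equation}

\begin{proposition}[Validity]\label{prop:valid}
Under Assumption~\ref{as:valid}, $\PP(\forall t:\gap_f(z_t)\le U_t)\ge1-\alpha$ for every $\alpha\in(0,1)$.
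\end{proposition}
\begin{proof}
The process $\exp X_t^j(v_i,f)$, $t\ge n_j$, is a nonnegative supermartingale starting at one, and $w_j(f)$ is $\F_{n_j}$-measurable. By Ville's inequality given $\F_{n_j}$, the pair $(i,j)$ ever rejects $f$ with probability at most $\alpha\,\omega(i)\,\E w_j(f)$. Since $p_j$ is constant on each block, $\sum_jw_j(f)\le1$ on every path. Summing over $(i,j)$ proves the claim.
\end{proof}

The construction uses the run, $\X$, $\sigma$, $\gamma$ and $\alpha$. It does not use $H$, $\Sigma$, $x^\star$ or $\kappa$. Its purpose is to identify the statistical limit, and we do not give an efficient way to evaluate~\eqref{eq:U}.

\subsection{The exact rate of decay}

Let
\[
\rho_t=A\,t^{-\beta}(\log\log t)^{2/(d+2)},\qquad\text{so that}\qquad I_t(\rho_t)=\log\log t .
\]

\begin{theorem}[Law of the iterated logarithm for certificates]\label{thm:lil}
Suppose Assumptions~\ref{as:valid} and~\ref{as:reg} hold, and fix $\alpha\in(0,1)$.
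\begin{itemize}
\item[(i)] For every $j_0$, $\limsup_{t\to\infty}U_t/\rho_t\le1$ almost surely.
\item[(ii)] For the Gaussian oracle, every $\alpha$-valid certificate $(V_t)$ satisfies
\[
\PP_f\Big(\limsup_{t\to\infty}V_t/\rho_t\ge1\Big)\ge1-\alpha .
\]
\end{itemize}
\end{theorem}

The probability in (ii) cannot be increased, since a valid certificate may report zero forever with probability $\alpha$. As an example, for the Gaussian oracle with $d=1$ and $\gamma=1/2$,
\[
\rho_t=\Big(\frac{15\,\sigma^3\sqrt{\pi\eta_0}}{16H}\,\log\log t\Big)^{2/3}t^{-5/6}.
\]

\begin{remark}[The $1/S_t$ barrier]
Remark~2.3 of~\cite{AJ} shows that a bound on the weighted average of the values $\gap_f(x_s)$ cannot decay faster than $1/S_t$, where $S_t=\sum_{s\le t}\eta_s\asymp t^{1-\gamma}$. That barrier does not extend to the suboptimality of the returned point, because $\beta>1/2\ge1-\gamma$. Indeed, $\beta$ increases to one as $\gamma\uparrow1$, while $1-\gamma$ decreases to zero. The true error $\gap_f(z_t)$ is $O(t^{-1}\log^2t)$ in expectation by Lemma~\ref{lem:occ}(i), so a polynomial difference between accuracy and certified accuracy remains. \hfill$\clubsuit$
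\end{remark}

\section{Optimal Anytime-Valid Stopping Rules}\label{sec:stop}

Given $\eps\in(0,1)$, take $j_0=\lceil\log_4(1/\eps)\rceil$ and stop at
\[
\tau_\eps=\inf\{t:U_t\le\eps\},
\]
returning $z_{\tau_\eps}$. By Proposition~\ref{prop:valid}, this rule errs with probability at most $\alpha$ under Assumption~\ref{as:valid}.

\subsection{Stopping-time complexity}

Put $T_\eps=(A/\eps)^{1/\beta}$, so that $I_t(\eps)=(t/T_\eps)^{1/b}$. For the Gaussian oracle, let $\mathcal T_f(\eps,\alpha)$ be the infimum of $\E_f\tau$ over all $(\eps,\alpha)$-valid rules.

\begin{theorem}[Exact stopping-time complexity]\label{thm:stop}
Suppose Assumptions~\ref{as:valid} and~\ref{as:reg} hold.
\begin{itemize}
\item[(i)] For each $\delta>0$ there is $C_\delta<\infty$ such that, for all $\alpha\in(0,1)$,
\[
\limsup_{\eps\to0}\frac{\E\tau_\eps}{T_\eps}\le\big((1+\delta)L_\alpha+C_\delta\big)^b.
\]
\item[(ii)] For the Gaussian oracle and $0<J<L_\alpha$, uniformly over $(\eps,\alpha)$-valid rules,
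\[
\PP_f(\tau\le J^bT_\eps)\le2\exp\big(-(\sqrt{L_\alpha}-\sqrt J)^2\big)+o(1)\qquad\text{as }\eps\to0.
\]
\end{itemize}
Consequently, for the Gaussian oracle, $\mathcal T_f(\eps,\alpha)\asymp\eps^{-(d+2)/(2+\gamma d)}$ as $\eps\to0$ for each $\alpha<1/2$, and
\[
\lim_{\alpha\to0}\liminf_{\eps\to0}\frac{\mathcal T_f(\eps,\alpha)}{T_\eps L_\alpha^b}
=\lim_{\alpha\to0}\limsup_{\eps\to0}\frac{\mathcal T_f(\eps,\alpha)}{T_\eps L_\alpha^b}=1 .
\]
\end{theorem}

The two consequences follow from (i) and from $\E_f\tau\ge J^bT_\eps\,\PP_f(\tau>J^bT_\eps)$. For the first, take $J$ small. For the second, take $J=(1-\delta)L_\alpha$ and let $\delta\to0$ last.

For $\gamma=1/2$, the exponent of $1/\eps$ is $6/5$, $4/3$ and $3/2$ in dimensions $1$, $2$ and $4$. The bound in~\cite[Theorem~3.5]{AJ}, which needs no regularity, is $O(\eps^{-2}\log^2(1/\eps))$. Running both rules at level $\alpha/2$ and stopping with the first retains that bound and our leading constant.

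\begin{corollary}[Known curvature bounds]\label{cor:curv}
Fix $\alpha<1/2$, $a>0$ and a regular instance with the Gaussian oracle. Require validity only for those $\phi\in\Cvx$ with $\phi-f\in C_c^\infty$ and $\sup_x\|\nabla^2(\phi-f)(x)\|\le a$. There is $c>0$ such that every such rule has $\E_f\tau\ge c\,\eps^{-1/\beta}$ for all small $\eps$.
\end{corollary}

The alternatives in the proof have third derivatives of order $\eps^{-1/2}$. Our lower bounds therefore do not apply when a bound on third derivatives is known. They also leave out the stepsizes of order $1/t$ used in~\cite{ALBJ}.

\subsection{Growing dimension}

The exponent $1/\beta$ tends to $1/\gamma$ as $d\to\infty$. The next bound is nonasymptotic, and shows that a logarithmic dimension is enough to reach this limit.

\begin{proposition}[A dimension-free barrier]\label{prop:high}
Let $\X$ be the unit ball, $f(x)=\|x\|^2/2$, $\|x_1\|=1$ and $\eta_0=1$. Use the Gaussian oracle with $\sigma^2=1/(5d)$. If $T\ge1$ is an integer and $\eps\le10^{-6}T^{-\gamma}$, then every $(\eps,\alpha)$-valid rule satisfies
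\[
\PP_f(\tau\le T)\le2\alpha+2Te^{-d}.
\]
Validity is needed only over objectives with $\frac12I\preceq\nabla^2\phi\preceq\frac32I$.
\end{proposition}

With $\gamma=1/2$, $\alpha\le0.1$, $T\asymp\eps^{-2}$ and $d\ge\log(20T)$, this gives $\E_f\tau\ge0.7\,T$. The constants in the proof of~\cite[Theorem~3.5]{AJ} stay bounded in this example, because $d\sigma^2$ is fixed. That theorem is therefore tight here up to its factor $\log^2(1/\eps)$.

\section{Proofs of Theorems~\ref{thm:lil} and~\ref{thm:stop}}\label{sec:proofs}

Assumptions~\ref{as:valid} and~\ref{as:reg} are in force throughout. All that we need about the dynamics is in the following lemma, proved in Appendix~\ref{app:occ}. Let $N_t(Q)=\#\{s\le t:x_s\in Q\}$.

\begin{lemma}[Averages and local occupation]\label{lem:occ}\leavevmode
\begin{itemize}
\item[(i)] $\|z_t-x^\star\|_{L^q}=O(t^{-1/2}\log t)$ for every $q<\infty$.
\item[(ii)] Fix $k\ge1$ and $\delta>0$. Let $Q$ be a deterministic cube of side at least $t^{-\beta/2}/k$, contained in the ball $B(x^\star,kt^{-\beta'/2})$. Then
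\[
\big|N_t(Q)-\Lambda_t|Q|\big|\le\delta\Lambda_t|Q|\quad\text{w.o.p.},
\]
and the bound on the failure probability is uniform in $Q$.
\end{itemize}
\end{lemma}

Since $\Lambda_t\asymp t^{\beta(d+2)/2}$, part (ii) implies
\begin{equation}\label{eq:early}
N_t\big(B(x^\star,t^{-\beta/2})\big)\le Ct^\beta\quad\text{w.o.p.}
\end{equation}

\subsection{Proofs of the upper bounds}

\noindent\textbf{Step 1: Finitely many test fields suffice.}
This step is deterministic. Let $B_k=[-k,k)^d$, and let $\V_k$ consist of those $v_i$, $i\le k$, that are supported in $B_k$. A \emph{$k$-configuration} consists of:
\begin{itemize}
\item a finitely supported measure $\nu$ with $|\nu(Q)/|Q|-1|\le1/k$ for each cube $Q$ in the partition of $B_k$ into cubes of side $1/k$;
\item a vector field $F$ with $\|F(u)-Hu\|\le1/k$ on $B_k$;
\item a differentiable function $\varphi$ that is convex on a convex set $\mathcal Y\supseteq B_k$, a point $z\in\mathcal Y$ with $\|z\|\le1/k$, and a number $\theta\in[1,2]$, such that $\varphi(z)-\inf_{\mathcal Y}\varphi\ge\theta^2$.
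\end{itemize}
For $\delta\in(0,1/2)$, its \emph{score} is
\[
\mathsf s=\frac1{\kappa\theta^{d+2}}\max_{v\in\V_k}\int\Big(2\ip v{F-\nabla\varphi}-(1+\delta)\|v\|^2\Big)\,d\nu .
\]
We consider only $k$ large enough that $\V_k$ contains the zero field.

\begin{lemma}[Finite separation]\label{lem:sep}
For each $\delta\in(0,1/2)$ there is $k$ such that every $k$-configuration has $\mathsf s\ge1-\delta$, and has $\mathsf s\ge4/\delta$ if $\varphi(0)-\inf_{\mathcal Y}\varphi\notin[1/2,k]$.
\end{lemma}

\begin{proof}
Otherwise, choose a violating configuration for every $k$ and index its components by $k$. Then $0\le\mathsf s_k<4/\delta$. Along a subsequence, $\mathsf s_k\to\mathsf s$ and $\theta_k\to\theta$. The measures $\nu_k$ converge vaguely to Lebesgue measure. Applying the bound on the score to $v$ and $-v$ shows that
\begin{equation}\label{eq:bdd}
\int\ip v{\nabla\varphi_k}\,d\nu_k=O(1)\quad\text{as }k\to\infty,\qquad\text{for each }v\in\V .
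\end{equation}

\emph{Compactness.} Fix an integer $R\ge1$. Let $\mu_k$ be the probability measure proportional to $(R^2-\|u\|^2)_+\nu_k(du)$, and let $m_k=\int\varphi_k\,d\mu_k$. By~\eqref{eq:bdd}, both $\int\nabla\varphi_k\,d\mu_k$ and $\int\ip u{\nabla\varphi_k(u)}\,d\mu_k$ are bounded. Integrating
\[
\varphi_k(u')\ge\varphi_k(u)+\ip{\nabla\varphi_k(u)}{u'-u}
\]
against $\mu_k(du)$ gives $\varphi_k\ge m_k-M$ on $B(0,R)$, for some $M$ independent of $k$.

The nonnegative function $\varphi_k-m_k+M$ has $\mu_k$-mean $M$. Each fixed small ball inside $B(0,R)$ has $\mu_k$-mass bounded below for large $k$. It therefore contains a point at which $\varphi_k-m_k$ is bounded above by a constant. Apply this to the balls of radius $R/16$ centered on a finite $R/16$-net of the sphere of radius $3R/4$. The convex hull of the resulting points has support function at least $3R/4-R/8$ on unit vectors, so it contains $B(0,R/2)$. By convexity, $\varphi_k-m_k$ is uniformly bounded on that ball.

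Since $R$ was arbitrary, a further subsequence of $\varphi_k-\varphi_k(0)$ converges locally uniformly to a convex function $\varphi:\R^d\to\R$, by Lemma~\ref{lem:cvx}(i).

\emph{Energy of the limit.} Fix $v\in\V$. On each cube $Q$ of the partition, replace $\ip v{\nabla\varphi_k}$ by the constant $|Q|^{-1}\int_Q\ip v{\nabla\varphi_k}\,d\nu_k$. By Lemma~\ref{lem:cvx}(ii), these step functions are uniformly bounded and converge to $\ip v{\nabla\varphi}$ almost everywhere. They are supported in a fixed compact set. With $G(u)=Hu-\nabla\varphi(u)$, dominated convergence gives
\[
\int\big(2\ip vG-(1+\delta)\|v\|^2\big)\,du\le\mathsf s\,\kappa\theta^{d+2}.
\]
The fields in $\V$ with a given $R$ are dense in $L^2(B(0,R);\R^d)$. Let $v$ approach $G\mathbf 1_{B(0,R)}/(1+\delta)$, and then let $R\to\infty$. We obtain
\begin{equation}\label{eq:energy}
\mathcal E(\varphi)\le(1+\delta)\,\mathsf s\,\kappa\theta^{d+2}<\infty .
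\end{equation}

\emph{Contradiction.} By Lemma~\ref{lem:cvx}(iii), both $\varphi_k(z_k)-\inf\varphi_k$ and $\varphi_k(0)-\inf\varphi_k$ converge to $\varphi(0)-\min\varphi$. This limit lies in $[\theta^2,\infty)$. Hence $\varphi_k(0)-\inf\varphi_k\in[1/2,k]$ eventually. Moreover, $\mathcal E(\varphi)\ge\kappa\theta^{d+2}$ by dilation, so~\eqref{eq:energy} gives $\mathsf s\ge1/(1+\delta)>1-\delta$. Thus the configurations in the subsequence eventually satisfy the lemma, a contradiction.
\end{proof}

\noindent\textbf{Step 2: Evidence against all alternatives at once.}
Fix a rational $\delta\in(0,1/2)$ and the corresponding $k$. The noise at scale $h_j$ is summarized by
\[
W_j=\max_{v\in\V_k}\ \sup_{t\ge n_j}\ \max\big\{X_t^j(-v,f),\,X_t^j(-\delta v,f)\big\}\ge0 .
\]
Ville's inequality gives
\begin{equation}\label{eq:W}
\PP(W_j>u)\le2ke^{-u}.
\end{equation}

\begin{lemma}[Accumulated evidence]\label{lem:evid}
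Let $t^{-\beta}\le\eps\le t^{-\beta'}$ and $j=\lceil\log_4(1/\eps)\rceil$. The following holds w.o.p., with a failure bound uniform in $\eps$. We have $n_j<t$, and for every $\phi\in\Cvx$ with $\gap_\phi(z_t)>\eps$ there is $v\in\V_k$ such that
\begin{equation}\label{eq:two}
X_t^j(v,\phi)\ge aI_t(\eps)-W_j/\delta,\qquad
X_t^j(\delta v,\phi)\ge\delta\big(aI_t(\eps)-W_j\big).
\end{equation}
Here $a=1-\delta$ if $\gap_\phi(p_j)/h_j^2\in[1/2,k]$, and $a=4/\delta$ otherwise.
\end{lemma}

\begin{proof}
Write $h=h_j$ and $p=p_j$. Set $\theta=\sqrt\eps/h\in[1,2)$, $\mathcal Y=(\X-p)/h$, and
\[
\nu=\frac1{\Lambda_th^d}\sum_{n_j<s\le t}\delta_{(x_s-p)/h},\qquad
F(u)=\frac{\nabla f(p+hu)}h,\qquad \varphi(u)=\frac{\phi(p+hu)}{h^2},\qquad z=\frac{z_t-p}h .
\]
We check that this is a $k$-configuration on an event that does not depend on $\phi$.

By~\eqref{eq:pilot}, $t^{\beta'}\le n_j=o(t)$. Events that hold w.o.p.\ at time $n_j$ therefore hold w.o.p.\ in $t$. Both $n_j^{-1/2}\le h^\lambda$ and $t^{-1/2}$ are smaller than $h$ by a power of $t$. Lemma~\ref{lem:occ}(i) and Markov's inequality give $\|p-x^\star\|+\|z_t-x^\star\|\le t^{-c}h$ w.o.p. The conditions on $z$, $F$ and $\mathcal Y$ follow.

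On the same event, each cube $p+hQ$ of the partition lies between two deterministic cubes whose volumes have ratio $1+o(1)$. Lemma~\ref{lem:occ}(ii) applies to both. It remains to discard the visits up to time $n_j$. By~\eqref{eq:pilot}, $n_j^\beta h^2\to0$, so $p+hB_k\subset B(x^\star,n_j^{-\beta/2})$. By~\eqref{eq:early}, there are w.o.p.\ at most $Cn_j^\beta=o(h^{-2})$ such visits, whereas $\Lambda_th^d\ge ch^{-2}$. The condition on $\nu$ follows.

Let $v$ attain the score. For $c_1,c_2>0$, the noise cancels in the identity
\[
\frac{X_t^j(c_1v,\phi)}{c_1}+\frac{X_t^j(-c_2v,f)}{c_2}
=\frac1{\sigma^2}\sum_{n_j<s\le t}\Big(\ip{v^j}{\nabla f-\nabla\phi}-\frac{c_1+c_2}2\|v^j\|^2\Big)(x_s).
\]
When $c_1+c_2=1+\delta$, the right side equals $\mathsf s\,I_t(\eps)$, and $\mathsf s\ge a$ by Lemma~\ref{lem:sep}. The choices $(c_1,c_2)=(1,\delta)$ and $(\delta,1)$ give~\eqref{eq:two}.
\end{proof}

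The fields $v$ and $\delta v$ range over a fixed finite subset of $\V$. For them, the term $\log(1/\omega(i))$ in~\eqref{eq:reject} is bounded.

\bigskip
\noindent\textbf{Step 3: Proof of Theorem~\ref{thm:lil}(i).}
Apply Lemma~\ref{lem:evid} with $\eps=\eps_t=(1+5\delta)^{2/(d+2)}\rho_t$. Then $j\asymp\log t$ and $I_t(\eps_t)=(1+5\delta+o(1))\log j$. By Borel--Cantelli and~\eqref{eq:W}, almost surely for all large $t$, the conclusion of the lemma holds and $W_j\le(1+\delta)\log j$. Let $\gap_\phi(z_t)>\eps_t$.

Suppose first that $\gap_\phi(p_j)/h_j^2\in[1/2,k]$. The second term of~\eqref{eq:weights} is then at least $c\,\omega(\ell(j))$, so the threshold in~\eqref{eq:reject} is $O(\log\log j)$. The second inequality in~\eqref{eq:two} gives
\[
X_t^j(\delta v,\phi)\ge\delta\big(3\delta-5\delta^2-o(1)\big)\log j ,
\]
which eventually exceeds it.

In the remaining case, the first term of~\eqref{eq:weights} bounds the threshold by $2\log j+O(1)$. The first inequality in~\eqref{eq:two} gives $X_t^j(v,\phi)\ge\delta^{-1}(3-\delta)\log j\ge5\log j$ for large $t$.

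These estimates are uniform in $\phi$. Hence $U_t\le\eps_t$ eventually, almost surely. Let $\delta\to0$. \qed

\bigskip
\noindent\textbf{Step 4: Proof of Theorem~\ref{thm:stop}(i).}
Now $j_0=\lceil\log_4(1/\eps)\rceil$, and $w_{j_0}(\phi)\ge1/6$. Define
\[
t_*=T_\eps\Big(\frac{L_\alpha+C_0+W_{j_0}/\delta}{1-\delta}\Big)^b .
\]
Choose $C_0$, independently of $\alpha$ and $\eps$, so that $t_*\ge\eps^{-1/\beta}$ and $C_0\ge\log(6/\omega(k))$. If $t_*\le t\le\eps^{-1/\beta'}$, then on the event of Lemma~\ref{lem:evid} the first inequality in~\eqref{eq:two} rejects every $\phi$ with $\gap_\phi(z_t)>\eps$. Therefore
\[
\PP(\tau_\eps>t)\le\PP(t_*>t)+O(t^{-2})\qquad\text{for }1\le t\le\eps^{-1/\beta'}.
\]
For larger $t$, apply the lemma with $t^{-\beta'}<\eps$ in place of $\eps$. Its index satisfies $j_0\le j=O(\log t)$, so the threshold is $O(\log\log t)$. The information $I_t(t^{-\beta'})$ grows as a power of $t$. By~\eqref{eq:W}, $\PP(\tau_\eps>t)=O(t^{-2})$, uniformly in $\eps$.

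Summing over $t$ gives $\E\tau_\eps\le\E t_*+O(1)$ for fixed $\alpha$. Finally, $\E W_{j_0}\le1+\log(2k)$ and $b<1$. Jensen's inequality proves the claim, after renaming $\delta$. \qed

\subsection{Proofs of the lower bounds}

We now use the Gaussian oracle.

\bigskip
\noindent\textbf{Step 1: Local alternatives.}
For $\phi\in\Cvx$, put
\[
K_t(\phi)=\frac1{2\sigma^2}\sum_{s\le t}\|\nabla(\phi-f)(x_s)\|^2,\qquad
M_t(\phi)=\frac1{\sigma^2}\sum_{s\le t}\ip{\nabla(\phi-f)(x_s)}{g_s-\nabla f(x_s)}.
\]
On $\F_t$ we have $d\PP_\phi/d\PP_f=e^{M_t-K_t}$. For each real $q$, the process $e^{qM_t-q^2K_t}$ is a $\PP_f$-martingale. The same statements hold with $f$ and $\phi$ exchanged, and the exchange leaves $K_t$ unchanged.

Given a perturbation $\psi$, define
\[
f_\eps^\pm(x)=f(x)+\eps\,\psi\big(\pm(x-x^\star)/\sqrt\eps\big).
\]

\begin{lemma}[Two incompatible alternatives]\label{lem:alt}
For some $c_0>0$ and all small $\eps$:
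\begin{itemize}
\item[(i)] $f_\eps^\pm\in\Cvx$, and no point of $\X$ is $\eps$-optimal for both functions;
\item[(ii)] $\gap_{f_\eps^+}(z)>\eps$ whenever $\|z-x^\star\|\le c_0\sqrt\eps$.
\end{itemize}
Moreover, for fixed $k,\delta>0$ and $t^{-\beta}/k\le\eps\le t^{-\beta'}$,
\begin{equation}\label{eq:KL}
K_t(f_\eps^\pm)\le\Big(\kappa^{-1}\!\int\|\nabla\psi\|^2+\delta\Big)I_t(\eps)\quad\text{w.o.p.\ under }\PP_f .
\end{equation}
\end{lemma}

\begin{proof}
On a ball of radius $C\sqrt\eps$ about $x^\star$, the Hessian of $f_\eps^\pm$ is $H+\nabla^2\psi+o(1)\succ0$. Outside it, $f_\eps^\pm-f$ is locally constant. Thus $f_\eps^\pm$ is locally convex on $\X$, and so convex.

The functions $(f_\eps^\pm(x^\star+\sqrt\eps u)-f(x^\star))/\eps$ converge locally uniformly to $\varphi(\pm u)$, where $\varphi=\varphi_H+\psi$. Since $\varphi(0)-\min\varphi>1$, this proves (ii).

Suppose that $x^\star+\sqrt\eps u_\eps$ is $\eps$-optimal for both functions along a sequence $\eps\to0$. Then $u_\eps$ is bounded, because $\psi$ is bounded and $\gap_f(x)\ge c\|x-x^\star\|^2$ on $\X$. A limit point $u$ satisfies $\varphi(\pm u)\le\min\varphi+1$. Convexity gives $\varphi(0)\le\min\varphi+1$, a contradiction. This proves (i).

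Finally, $K_t(f_\eps^\pm)=\frac\eps{2\sigma^2}\sum_{s\le t}\|\nabla\psi(\pm(x_s-x^\star)/\sqrt\eps)\|^2$. Bound $\|\nabla\psi(\pm\,\cdot)\|^2$ from above by a step function on finitely many cubes, with nearly the same integral. Applying Lemma~\ref{lem:occ}(ii) to the rescaled cubes gives~\eqref{eq:KL}.
\end{proof}

\noindent\textbf{Step 2: Proof of Theorem~\ref{thm:stop}(ii) and Corollary~\ref{cor:curv}.}
Let $T=\lfloor J^bT_\eps\rfloor$, so that $I_T(\eps)\to J$. Fix $J'\in(J,L_\alpha)$. By Proposition~\ref{prop:kappa}, there is a perturbation with $J\int\|\nabla\psi\|^2<\kappa J'$. By~\eqref{eq:KL}, $\PP_f(K_T(f_\eps^\pm)>J')\to0$.

The events $B^\pm=\{\tau\le T,\ \gap_{f_\eps^\pm}(\hat x)>\eps\}$ cover $\{\tau\le T\}$, by Lemma~\ref{lem:alt}(i). Validity gives $\PP_{f_\eps^\pm}(B^\pm)\le\alpha$. For $q>1$, the likelihood ratio $R=d\PP_f/d\PP_{f_\eps^\pm}$ on $\F_T$ satisfies
\[
\E_{f_\eps^\pm}\big[R^q\mathbf 1\{K_T\le J'\}\big]\le e^{q(q-1)J'}.
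\]
H\"older's inequality with $q=\sqrt{L_\alpha/J'}$ yields
\[
\PP_f\big(B^\pm\cap\{K_T\le J'\}\big)\le\alpha^{1-1/q}e^{(q-1)J'}=\exp\big(-(\sqrt{L_\alpha}-\sqrt{J'})^2\big).
\]
Add the two bounds, let $\eps\to0$, and then let $J'\downarrow J$. This proves Theorem~\ref{thm:stop}(ii).

For the corollary, take $\psi\in C_c^\infty$ with $\nabla\psi(0)\ne0$ and $\sup\|\nabla^2\psi\|<\min\{a,\lambda_{\min}(H)\}$. A large dilation makes it a perturbation and preserves the Hessian bound. Since $\alpha<1/2$, we can choose $J'>0$ so small that twice the last display is below one. The argument above then applies with any $0<J<\kappa J'/\int\|\nabla\psi\|^2$. \qed

\bigskip
\noindent\textbf{Step 3: Proof of Theorem~\ref{thm:lil}(ii).}
Fix $c\in(0,1)$. Choose a perturbation $\psi$ and a number $c'$ with
\[
c^{(d+2)/2}\kappa^{-1}\int\|\nabla\psi\|^2<c'<1 .
\]
For large $n$, let $t_n=n!$, $\eps_n=c\rho_{t_n}$ and $f_n=f_{\eps_n}^+$. Let $R_n=d\PP_{f_n}/d\PP_f$ on $\F_{t_n}$. We first show that
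\begin{equation}\label{eq:avg}
\frac1N\sum_{N<n\le2N}R_n\longrightarrow1\qquad\text{in $\PP_f$-probability.}
\end{equation}

We have $\log\log t_n\sim\log n$ and $\eps_nt_{n-1}^\beta\le Cn^{-\beta}\log n$. In particular, $\nabla(f_n-f)$ is supported in $B(x^\star,t_{n-1}^{-\beta/2})$. By~\eqref{eq:KL}, \eqref{eq:early} and Borel--Cantelli, almost surely for all large $n$,
\begin{equation}\label{eq:blocks}
K_{t_n}(f_n)\le c'\log n,\qquad K_{t_{n-1}}(f_n)\le C\eps_nt_{n-1}^\beta\le n^{-1/2}.
\end{equation}
The exponential martingales give
\[
\PP_f\big(|M_{t_{n-1}}(f_n)|>n^{-1/8},\ K_{t_{n-1}}(f_n)\le n^{-1/2}\big)\le2e^{-n^{1/4}/4}.
\]
Hence the product of the one-step factors of $R_n$ over $s\le t_{n-1}$ tends to one almost surely.

Let $\tilde R_n$ be the product of the one-step factors over those $s\in(t_{n-1},t_n]$ with $K_s(f_n)\le c'\log n$. By~\eqref{eq:blocks}, $R_n/\tilde R_n\to1$ almost surely. The selection of factors is predictable, so
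\[
\E_f[\tilde R_n\mid\F_{t_{n-1}}]=1,\qquad \E_f\tilde R_n^q\le n^{q(q-1)c'}\quad(q>1).
\]
Choose $q\in(1,2]$ with $qc'<1$. Burkholder's inequality for the martingale differences $\tilde R_n-1$ gives
\[
\E_f\Big|\frac1N\sum_{N<n\le2N}(\tilde R_n-1)\Big|^q\le\frac C{N^q}\sum_{N<n\le2N}\E_f|\tilde R_n-1|^q\le CN^{(q-1)(qc'-1)}\to0 .
\]
This proves~\eqref{eq:avg}.

Now let $B_n=\{V_{t_n}\le\eps_n<\gap_{f_n}(z_{t_n})\}\in\F_{t_n}$. Validity at $f_n$ gives $\E_f[R_n\mathbf 1_{B_n}]\le\alpha$. For $B=\bigcap_{n\ge n_0}B_n$, Fatou's lemma and~\eqref{eq:avg} imply
\[
\PP_f(B)\le\liminf_{N\to\infty}\frac1N\sum_{N<n\le2N}\E_f[R_n\mathbf 1_B]\le\alpha .
\]
Letting $n_0\to\infty$, the probability that $B_n$ holds for all large $n$ is at most $\alpha$. By Lemmas~\ref{lem:occ}(i) and~\ref{lem:alt}(ii), $\gap_{f_n}(z_{t_n})>\eps_n$ eventually, $\PP_f$-almost surely. Therefore $\PP_f(\limsup_tV_t/\rho_t<c)\le\alpha$. Let $c\uparrow1$. \qed

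\subsection{Clarifying remarks and intuition}

\begin{remark}[Where the exponent comes from]
Hiding an error $\eps$ takes a change in the gradient of size $\sqrt\eps$, on a ball of radius about $\sqrt\eps$. The run visits that ball about $t(\eps/\eta_t)^{d/2}$ times, and each visit yields information of order $\eps/\sigma^2$. The total is of order one when $\eps\asymp t^{-\beta}$. \hfill$\clubsuit$
\end{remark}

\begin{remark}[Why the weights depend on the candidate]
With only the first term of~\eqref{eq:weights}, the proof would pay for $\log\log t$ twice: in the rejection threshold and in the fluctuations $W_j$. It would give the right rate with a larger constant. The second term concentrates the error budget of each candidate near the one scale at which that candidate is hard to reject. A pilot identifies this scale in advance, and only $O(\log\log t)$ pilots are needed up to time $t$. The threshold falls to $O(\log\log\log t)$, and only the fluctuations contribute to the limit. \hfill$\clubsuit$
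\end{remark}

\begin{thebibliography}{99}\small
\bibitem{AJ} L.~Aolaritei and M.~I. Jordan. Stopping rules for stochastic gradient descent via anytime-valid confidence sequences. arXiv:2512.13123.
\bibitem{ALBJ} L.~Aolaritei, L.~L\'evy, F.~Bach and M.~I. Jordan. Beyond optimal rates in stochastic optimization: trajectory-adaptive stopping rules. arXiv:2608.25551.
\bibitem{BR} S.~Bonnerjee and A.~Ramdas. A general recipe for data-adaptive anytime-valid envelopes for iterative algorithms. arXiv:2610.23570.
\bibitem{CCZ} T.~T. Cai, R.~Chen and Y.~Zhu. Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles. arXiv:2305.00164.
\bibitem{DK} R.~Degenne and W.~M. Koolen. Pure exploration with multiple correct answers. \emph{NeurIPS}, 2019.
\bibitem{DL} D.~L. Donoho and M.~G. Low. Renormalization exponents and optimal pointwise rates of convergence. \emph{Ann. Statist.} 20, 1992.
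\bibitem{Dumbgen} L.~D\"umbgen. Optimal confidence bands for shape-restricted curves. \emph{Bernoulli} 9, 2003.
\bibitem{DS} L.~D\"umbgen and V.~G. Spokoiny. Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29, 2001.
\bibitem{Farrell} R.~H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.} 35, 1964.
\bibitem{GK} A.~Garivier and E.~Kaufmann. Optimal best arm identification with fixed confidence. \emph{COLT}, 2016.
\bibitem{SPECTRA} M.~G\"urb\"uzbalaban, M.~A. Kutbay and N.~S. Aybat. SPECTRA: stochastic proximal-gradient with explicit certification for stationarity, restarts, and adaptivity. arXiv:2612.46784.
\bibitem{HRMS} S.~R. Howard, A.~Ramdas, J.~McAuliffe and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.} 49, 2021.
\bibitem{KMH} V.~Konakov, E.~Mammen and L.~Huang. Local limit theorems and strong approximations for Robbins--Monro procedures. arXiv:2304.10673.
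\bibitem{LNS} G.~Lan, A.~Nemirovski and A.~Shapiro. Validation analysis of mirror descent stochastic approximation method. \emph{Math. Program.} 134, 2012.
\bibitem{LCW} R.~Li, K.~Chen and T.~Wang. The exact time-uniform rate frontier for stochastic gradient descent on smooth convex objectives. arXiv:2609.08537.
\bibitem{PJ} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 1992.
\bibitem{RC} J.-C. Rochet and P.~Chon\'e. Ironing, sweeping, and multidimensional screening. \emph{Econometrica} 66, 1998.
\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{Zaitsev} A.~Yu. Zaitsev. Multidimensional version of the results of Koml\'os, Major and Tusn\'ady for vectors with finite exponential moments. \emph{ESAIM Probab. Stat.} 2, 1998.
\end{thebibliography}

\appendix

\section{Additional proofs}

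\subsection{Proof of Proposition~\ref{prop:kappa}}

\noindent\emph{Finiteness and positivity.}
Take $\psi\in C_c^\infty$ with a small Hessian and $\nabla\psi(0)\ne0$. A large dilation of it is a perturbation, so $\kappa<\infty$.

Suppose that admissible functions $\varphi_k$ have $\mathcal E(\varphi_k)\to0$. By Poincar\'e's inequality, after subtracting constants they converge to $\varphi_H$ in $L^2_{\rm loc}$. A subsequence converges almost everywhere, hence locally uniformly by Lemma~\ref{lem:cvx}(i). Lemma~\ref{lem:cvx}(iii) then gives $\varphi_k(0)-\inf\varphi_k\to0$, a contradiction.

\medskip
\noindent\emph{Approximation by perturbations.}
Let $\varphi=\varphi_H+\psi_0$ be admissible with finite energy. It has a minimizer $y$, by Lemma~\ref{lem:cvx}(iii). Let $\varrho$ be a smooth symmetric mollifier with compact support, and put $\psi_1=(1-\delta)\,\psi_0*\varrho$. Since $\varphi_H*\varrho-\varphi_H$ is constant,
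\[
H+\nabla^2\psi_1\succeq\delta H,\qquad \int\|\nabla\psi_1\|^2\le\mathcal E(\varphi).
\]
Both $\nabla\psi_1$ and $\nabla^2\psi_1$ vanish at infinity, because they are convolutions of $\nabla\psi_0\in L^2$ with bounded, compactly supported functions.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $B(0,1)$ and supported in $B(0,2)$. If $d\ge2$, let $m_R$ be the mean of $\psi_1$ on the annulus $\mathcal A_R=\{R\le\|u\|\le2R\}$, and put
\[
\psi_2=m_R+\chi(\cdot/R)(\psi_1-m_R).
\]
Poincar\'e's inequality on the annulus gives $\int_{\mathcal A_R}\|\nabla\psi_2\|^2\le C\int_{\mathcal A_R}\|\nabla\psi_1\|^2\to0$ as $R\to\infty$. Also $|\psi_1-m_R|\le CR\sup_{\mathcal A_R}\|\nabla\psi_1\|$ on $\mathcal A_R$, so $\sup_{\mathcal A_R}\|\nabla^2\psi_2\|\to0$. If $d=1$, define $\psi_2$ by $\psi_2(0)=\psi_1(0)$ and $\psi_2'=\chi(\cdot/R)\psi_1'$; the same two limits hold.

For large $R$, therefore, $H+\nabla^2\psi_2\succ0$ and $\int\|\nabla\psi_2\|^2\le\mathcal E(\varphi)+o(1)$. Fix $\theta>1$. When $\delta$ and the support of $\varrho$ are small and $R>\|y\|$, the values of $\varphi_H+\psi_2$ at $0$ and $y$ differ by more than $\theta^{-2}$. Then $\theta^2\psi_2(\cdot/\theta)$ is a perturbation, with energy at most $\theta^{d+2}(\mathcal E(\varphi)+o(1))$. Let $\theta\downarrow1$.

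\medskip
\noindent\emph{Dimension one.}
The substitution $u\mapsto\sqrt Hu$ reduces the claim to $H=1$. The function with derivative $1$ on $[-1,1]$ and derivative $u$ elsewhere is admissible and has energy $8/3$.

Conversely, let $\varphi$ be admissible with finite energy. After a reflection, it has a minimizer $-c<0$. Let $m$ be its left derivative and $a=m(0)$. Then $1\le\int_{-c}^0m\le ac$, so $a+c\ge2$. For $0<r<c$,
\[
(m(-r)+r)^2=4m(-r)+4(r-1)+(2-m(-r)-r)^2\ge4m(-r)+4(r-1)+(2-a-r)_+^2 .
\]
The energy on $(-c,0)$ is thus at least $4+(2c^2-4c)+(2-a)_+^3/3\ge2+(2-a)_+^3/3$. On $(0,a)$ we have $m\ge a$, which contributes at least $a^3/3$. Since $a^3+(2-a)_+^3\ge2$, the total is at least $8/3$. \qed

\subsection{Proof of Lemma~\ref{lem:occ}}\label{app:occ}

\noindent\textbf{Step (i): Linearization.}
Put $e_s=x_s-x^\star$. Convexity, compactness and Assumption~\ref{as:reg}(i) give $\mu>0$ such that, on $\X$,
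\[
\ip{\nabla f(x)}{x-x^\star}\ge\gap_f(x)\ge\mu\|x-x^\star\|^2,\qquad \|\nabla f(x)-H(x-x^\star)\|\le C\|x-x^\star\|^2 .
\]
Each conditional moment of $g_s$ is uniformly bounded, and $\|e_{s+1}\|\le\|e_s-\eta_sg_s\|$. A Taylor expansion of $\|\cdot\|^{2q}$ gives, for integers $q\ge1$,
\[
\E\|e_{s+1}\|^{2q}\le(1-2q\mu\eta_s)\E\|e_s\|^{2q}+C\big(\eta_s^2\,\E\|e_s\|^{2q-2}+\eta_s^{2q}\big).
\]
By induction on $q$ and Lemma~\ref{lem:rec}, $\|e_s\|_{L^q}=O(\sqrt{\eta_s})$ for all $q$. The projection acts only when $\|e_s-\eta_sg_s\|\ge\operatorname{dist}(x^\star,\partial\X)$, so it moves the point by at most $C\|e_s-\eta_sg_s\|^4$. Hence
\begin{equation}\label{eq:lin}
e_{s+1}=(I-\eta_sH)e_s-\eta_s\xi_s+r_s,\qquad \|r_s\|_{L^q}=O(\eta_s^2).
\end{equation}

\medskip
\noindent\textbf{Step (ii): Averages.}
By~\eqref{eq:lin}, $He_s=(e_s-e_{s+1})/\eta_s-\xi_s+r_s/\eta_s$. Sum over $s\le t$, using summation by parts for the first term and Burkholder's inequality for the second. The three sums have $L^q$ norms $O(t^{\gamma/2})$, $O(t^{1/2})$ and $O(t^{1-\gamma})$. This proves part (i) for the uniform average. If $\gamma=1/2$, then
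\[
H\sum_{s\le t}\eta_se_s=e_1-e_{t+1}-\sum_{s\le t}\eta_s\xi_s+\sum_{s\le t}r_s
\]
has $L^q$ norm $O(\log t)$, which proves it for the weighted average.

\medskip
\noindent\textbf{Step (iii): Coupling with a Gaussian chain.}
Fix $t$ and let $\xi_s^\star=\xi(x^\star,\zeta_s)$. Lemma~\ref{lem:kmt} provides i.i.d.\ $Z_s\sim N(0,\Sigma)$ such that $D_s=\sum_{i<s}(\xi_i^\star-Z_i)$ has $L^q$ norm $O(\log t)$ for $s\le t+1$. Starting from $y_1=y_1'=0$, define
\[
y_{s+1}=(I-\eta_sH)y_s-\eta_sZ_s,\qquad y'_{s+1}=(I-\eta_sH)y'_s-\eta_s(\xi_s-\xi_s^\star).
\]
The martingale differences $\xi_s-\xi_s^\star$ have $L^q$ norm $O(\sqrt{\eta_s})$. For $q\ge2$, the inequalities of Burkholder and Minkowski give $\|y_s'\|_{L^q}^2\le Ca_s$, where $a_1=0$ and $a_{s+1}=\|I-\eta_sH\|^2a_s+\eta_s^3$. By Lemma~\ref{lem:rec}, $\|y_s'\|_{L^q}=O(\eta_s)$.

The remainder $\Delta_s=e_s-y_s-y_s'+\eta_sD_s$ satisfies
\[
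\Delta_{s+1}=(I-\eta_sH)\Delta_s+\eta_s^2HD_s+(\eta_{s+1}-\eta_s)D_{s+1}+r_s .
\]
The last three terms have $L^q$ norm $O(\eta_s^2\log t)$. By Lemma~\ref{lem:rec}, $\|e_s-y_s\|_{L^q}=O(\eta_s\log t)$. Thus, for any fixed $\iota>0$,
\begin{equation}\label{eq:couple}
\|e_s-y_s\|\le t^\iota\eta_s\quad\text{for all }s\le t,\quad\text{w.o.p.}
\end{equation}

\medskip
\noindent\textbf{Step (iv): Conditional densities.}
The matrices $E_s=\operatorname{Cov}(y_s)-\eta_s\Gamma$ satisfy
\[
E_{s+1}=(I-\eta_sH)E_s(I-\eta_sH)+\eta_s^3H\Gamma H+(\eta_s-\eta_{s+1})\Gamma .
\]
The last two terms are $O(\eta_s^{1+1/\gamma})$. By Lemma~\ref{lem:rec}, $\operatorname{Cov}(y_s)=\eta_s(\Gamma+o(1))$.

Let $m=\lceil t^{\beta'}\rceil$ and $2m<s\le t$. The product $\Phi$ of the matrices $I-\eta_iH$ over $s-m\le i<s$ has norm at most $\exp(-ct^{\beta'-\gamma})$. Given $y_1,\dots,y_{s-m}$, the vector $y_s$ is Gaussian with mean $\Phi y_{s-m}$ and covariance
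\[
\operatorname{Cov}(y_s)-\Phi\operatorname{Cov}(y_{s-m})\Phi^\top=\eta_s(\Gamma+o(1)).
\]
W.o.p., $\|y_{s-m}\|\le1$ for all these $s$. Put $\varpi_s=\det(2\pi\eta_s\Gamma)^{-1/2}$. The conditional density is then at most $(1+o(1))\varpi_s$ everywhere. It is at least $(1-o(1))\varpi_s$ on $B(0,kt^{-\beta'/2})$, because $t^{-\beta'}=o(\eta_t)$. All these estimates are uniform in $s$, and $\sum_{2m<s\le t}\varpi_s\sim\Lambda_t$.

\medskip
\noindent\textbf{Step (v): Counting visits.}
Let $Q$ have side $r$, so that $\Lambda_tr^d\ge ct^\beta$. Let $Q_s^\pm$ be the cube concentric with $Q-x^\star$ with side $(r\pm3t^\iota\eta_s)_+$. On the event~\eqref{eq:couple},
\begin{equation}\label{eq:sandwich}
\sum_{2m<s\le t}\mathbf 1\{y_s\in Q_s^-\}\le N_t(Q)\le2m+\sum_{2m<s\le t}\mathbf 1\{y_s\in Q_s^+\}.
\end{equation}
Since $\gamma(d+4)>2$, we have $1-\gamma d/2<\beta$. For small $\iota$, it follows that
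\[
\sum_{s\le t}\varpi_s(t^\iota\eta_s)^d\le Ct^{\iota d}\big(t^{1-\gamma d/2}+\log t\big)=o(t^\beta).
\]
The triangle inequality in $\ell^d$ with weights $\varpi_s$ gives $\sum_{2m<s\le t}\varpi_s|Q_s^\pm|\sim\Lambda_tr^d$. Fix either sign, and let $Y_s=\mathbf 1\{y_s\in Q_s^\pm\}$ and $P_s=\E[Y_s\mid y_1,\dots,y_{s-m}]$. By Step (iv), w.o.p.\ $\sum_sP_s=(1+o(1))\Lambda_t|Q|$.

Along each residue class of $s$ modulo $m$, the process $\exp\sum(aY_s-(e^a-1)P_s)$ is a supermartingale for every real $a$. Take $a=\pm\delta_1$ with $\delta_1\in(0,1)$, and use $e^a-1\le a+a^2$. Markov's inequality and a union bound over the classes show that, with probability at least $1-2me^{-\log^2t}$,
\[
\Big|\sum_s(Y_s-P_s)\Big|\le\delta_1\sum_sP_s+\frac{m\log^2t}{\delta_1}.
\]
Since $m\log^2t=o(t^\beta)$ and $\delta_1$ is arbitrary, \eqref{eq:sandwich} proves part (ii). \qed

\subsection{Proof of Proposition~\ref{prop:high}}

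Without projection, $x_2=-\xi_1$ and $x_s\sim N(0,a_s\sigma^2I)$ for $s\ge2$, where $a_2=1$ and $a_{s+1}=(1-\eta_s)^2a_s+\eta_s^2$. By induction, $\eta_s/2\le a_s\le1$. The Chernoff bound $(ce^{1-c})^{d/2}$ for the tails of $\chi_d^2$ at $cd$ is below $e^{-d}$ for both $c=5$ and $c=1/20$. Put $r^2=T^{-\gamma}/200$. With probability at least $1-2Te^{-d}$, we therefore have $r<\|x_s\|\le1$ for all $s\le T$. On this event, the projected and unprojected iterates agree up to time $T$.

Let $f^\pm=f\pm\psi$, where
\[
\psi(x)=\frac r{20}\ip{x_1}x\big(1-\|x\|^2/r^2\big)_+^3 .
\]
For $u=\|x\|/r\le1$, differentiation gives
\[
\|\nabla^2\psi(x)\|\le\tfrac1{20}\big(18u(1-u^2)^2+24u^3(1-u^2)\big)\le\tfrac65u(1-u^2)<\tfrac12 .
\]
Thus $\frac12I\preceq\nabla^2f^\pm\preceq\frac32I$. Since $f^\pm(0)=0$ and $\|\nabla f^\pm(0)\|=r/20$, a gradient step of size $2/3$ from the origin shows that $\min_\X f^\pm\le-r^2/1200$. As $f^++f^-=2f\ge0$, every point has suboptimality at least $r^2/1200>\eps$ for one of the two functions.

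On runs that avoid $B(0,r)$ up to time $T$, the laws $\PP_f$ and $\PP_{f^\pm}$ agree on $\F_T$. By validity, the $\PP_f$-probability of avoiding the ball and stopping by time $T$ is at most $2\alpha$. \qed

\section{Supporting lemmas}

\begin{lemma}[A standard recursion]\label{lem:rec}
Let $c,r>0$. If $a_s\ge0$ and $a_{s+1}\le(1-c\eta_s)a_s+K\eta_s^{1+r}$ for $s_0\le s<t$, then $a_s\le C(a_{s_0}+K)\eta_s^r$ for $s_0\le s\le t$. The constant $C$ does not depend on $t$, $K$ or $(a_s)$.
\end{lemma}
\begin{proof}
Since $\gamma<1$, there is $s_1\ge s_0$ such that $c\eta_s\le1$ and $\eta_{s+1}^r\ge(1-c\eta_s/2)\eta_s^r$ for $s\ge s_1$. For $M\ge2K/c$, the bound $a_s\le M\eta_s^r$ then passes from $s$ to $s+1$. Enlarge $M$ to cover $s_0\le s\le s_1$.
\end{proof}

The next statement is a consequence of the strong approximation theorem of Zaitsev~\cite{Zaitsev}.

\begin{lemma}[Strong approximation]\label{lem:kmt}
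Let $\xi_1^\star,\xi_2^\star,\dots$ be i.i.d.\ centered vectors in $\R^d$, with covariance $\Sigma\succ0$ and a moment generating function that is finite near the origin. For each $t\ge2$, an extension of the probability space carries i.i.d.\ $Z_1,\dots,Z_t\sim N(0,\Sigma)$ such that, for every $q<\infty$,
\[
\Big\|\max_{s\le t}\big\|\textstyle\sum_{i\le s}(\xi_i^\star-Z_i)\big\|\Big\|_{L^q}\le C_q\log t .
\]
The constant $C_q$ depends only on $q$ and the law of $\xi_1^\star$.
\end{lemma}

\begin{lemma}[Limits of convex functions]\label{lem:cvx}
Let $\varphi_k$ be finite and convex on a convex set $\mathcal Y_k$, where each ball is contained in $\mathcal Y_k$ for all large $k$.
\begin{itemize}
\item[(i)] If $(\varphi_k)$ is eventually uniformly bounded on each ball, then a subsequence converges locally uniformly to a convex function. Convergence to finite limits on a dense set implies locally uniform convergence.
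\item[(ii)] If the $\varphi_k$ are differentiable and converge locally uniformly to $\varphi$, then their gradients are eventually uniformly bounded on each ball. Also, $\nabla\varphi_k(u_k)\to\nabla\varphi(u)$ whenever $u_k\to u$ and $\varphi$ is differentiable at $u$.
\item[(iii)] A convex $\varphi:\R^d\to\R$ with $\mathcal E(\varphi)<\infty$ tends to infinity at infinity. If $\varphi_k\to\varphi$ locally uniformly, then $\inf_{\mathcal Y_k}\varphi_k\to\min\varphi$.
\end{itemize}
\end{lemma}
\begin{proof}
Parts (i) and (ii) follow from~\cite[Theorems~10.6, 10.8, 10.9 and~24.5]{Rock}. For (iii), suppose that a sublevel set of $\varphi$ is unbounded. It has a recession direction $e\ne0$, and $\varphi$ is nonincreasing along every line in that direction. Taking $\|e\|=1$, we get $\|Hu-\nabla\varphi(u)\|\ge\ip{Hu}e_+$ almost everywhere, which contradicts $\mathcal E(\varphi)<\infty$.

Hence $\varphi\ge\varphi(0)+1$ on some sphere about the origin. For large $k$, $\varphi_k>\varphi_k(0)$ on that sphere. By convexity, the infima of $\varphi_k$ and $\varphi$ are attained inside it, where the convergence is uniform.
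\end{proof}

\end{document}
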